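# Causal Spillover Effects by 2SLS: A Short Proof of the Wald Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short proof of the theorem of Vazquez-Bare (2023) that, in pairs with one-sided noncompliance, saturated two-stage least squares (2SLS) reproduces the conditional Wald estimators of direct and spillover effects, together with their cluster-robust variances. The normal equations of each Wald regression are two of the four normal equations of the saturated regression, so the coefficients agree for every outcome variable. Taking a single group's residuals as the outcome then shows that the variance estimators agree term by term. No inverse matrix, coefficient or variance is evaluated. The argument also gives equality of covariances and extends to other designs.

## 1 Introduction

Experiments on households and other small groups often combine two complications: people decline the treatment they are offered, and one person's treatment affects another's outcome. For pairs in which only those assigned to treatment can receive it, Vazquez-Bare (2023) identifies a local direct effect and a local spillover effect by Wald ratios, each computed on a subsample. His Theorem 1 shows that one saturated 2SLS regression on the full sample returns both estimates and both cluster-robust standard errors.

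The original proof, which is the only complete one I know of, computes both sides. It rewrites the regressions in terms of treatment-cell indicators and inverts a $4\times4$ matrix entry by entry. It then evaluates the middle matrix of each sandwich estimator, multiplies out, and transforms back to the original coefficients.

This paper replaces those calculations with two observations. First, for any outcome variable, the normal equations of the saturated regression form a triangular system that contains the normal equations of both Wald regressions. This gives existence and equality of the coefficients at once.

Second, the claim about variances is an instance of the claim about coefficients. A group's contribution to the variance estimator is the outer product of a coefficient vector, namely the one obtained when that group's residuals serve as the outcome.

Finally, I show that one-sided noncompliance is necessary for the coefficients to agree for all outcomes. I also extend the proof to incomplete designs, larger groups and several treatment levels.

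Both observations have precedents. For the coefficients, the closest is Acerenza et al. (2026, Section 6.1). They explain a coincidence between a Wald estimate and a 2SLS coefficient in their application by noting that the unassigned cell fixes the intercept, and that only one further coefficient enters the cell with one assigned member. That remark concerns the point estimate, and it is the idea behind my first step. A related general principle is the separability result of Ahn and Schmidt (1995): adding equally many moment conditions and parameters leaves the estimator of the original parameters unchanged. Blackwell (2017) and Kormos, Lieli and Huber (2024) study the population version of the saturated regression.

For the variances, I borrow from Ding (2021) the idea that a common linear map and common residuals give a common sandwich estimator. He uses it, with a block-inverse formula, to compare a least squares regression with its partialled-out version. Zhao, Ding and Li (2026) do the same for 2SLS. Those comparisons keep the sample fixed, whereas the Wald regressions discard observations. My contribution is to run the cell argument for an arbitrary outcome, so that it supplies the common linear map without any computation. None of the results just cited is used in the proofs.

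Section 2 fixes notation, and Section 3 states the theorem and explains the argument. Section 4 contains the extensions and Section 5 closes. The theorem is proved in Appendix A and the remaining results in Appendix B.

## 2 Setup

There are $G$ groups, indexed by $g$, each with two units $i=1,2$. The peer of unit $i$ is $j=3-i$. Unit $i$ in group $g$ has a real outcome $Y_{ig}$, a treatment $D_{ig}\in\{0,1\}$ and an assignment $Z_{ig}\in\{0,1\}$. I call the set of units with $(Z_{ig},Z_{jg})=(z,z')$ *cell* $zz'$. The symbol $\sum_{zz'}$ denotes a sum over that cell, and $\sum_{g,i}$ a sum over all units.

**Assumption 1 (One-sided noncompliance)** *$D_{ig}\le Z_{ig}$ for all $i$ and $g$.*

Vazquez-Bare (2023, Assumption 4) requires $\mathbb P[D_{ig}=1\mid Z_{ig}=0]=0$, which says that Assumption 1 holds with probability one. The theorem below is a statement about any sample satisfying these inequalities, and needs no probability model.

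## 3 Estimation and Inference

A just-identified 2SLS regression is specified by regressors $\mathbf x_{ig}$, instruments $\mathbf q_{ig}$ of the same dimension, and an indicator $w_{ig}\in\{0,1\}$ of the units used. Its normal equations are

$$\sum_{g,i}w_{ig}\mathbf q_{ig}\,(Y_{ig}-\mathbf x_{ig}'\mathbf b)=\mathbf 0 .$$

The regression is *well defined* if these equations have exactly one solution, that is, if $\mathbf M=\sum_{g,i}w_{ig}\mathbf q_{ig}\mathbf x_{ig}'$ is nonsingular. The estimator is then

$$\hat{\boldsymbol\theta}=\mathbf M^{-1}\sum_{g,i}w_{ig}\mathbf q_{ig}Y_{ig},\tag{1}$$

and its cluster-robust variance estimator (Liang and Zeger, 1986) is

$$\hat{\mathbf V}_{\mathsf{cr}}(\hat{\boldsymbol\theta})=\mathbf M^{-1}\Big(\sum_g\mathbf s_g\mathbf s_g'\Big)(\mathbf M')^{-1},\qquad 
\mathbf s_g=\sum_i w_{ig}\mathbf q_{ig}\,(Y_{ig}-\mathbf x_{ig}'\hat{\boldsymbol\theta}).\tag{2}$$

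The following three cases are Definitions 1–3 of Vazquez-Bare (2023).

**Definition 1 (Direct conditional Wald estimator)** *The estimator $\hat{\boldsymbol\delta}=(\hat\delta_0,\hat\delta_1)'$ uses*
$$\mathbf x_{ig}=(1,D_{ig})',\qquad \mathbf q_{ig}=(1,Z_{ig})',\qquad w_{ig}=1-Z_{jg}.$$

**Definition 2 (Indirect conditional Wald estimator)** *The estimator $\hat{\boldsymbol\lambda}=(\hat\lambda_0,\hat\lambda_1)'$ uses*
$$\mathbf x_{ig}=(1,D_{jg})',\qquad \mathbf q_{ig}=(1,Z_{jg})',\qquad w_{ig}=1-Z_{ig}.$$

**Definition 3 (Saturated 2SLS estimator)** *The estimator $\hat{\boldsymbol\beta}=(\hat\beta_0,\hat\beta_1,\hat\beta_2,\hat\beta_3)'$ uses*
$$\mathbf x_{ig}=(1,D_{ig},D_{jg},D_{ig}D_{jg})',\qquad \mathbf q_{ig}=(1,Z_{ig},Z_{jg},Z_{ig}Z_{jg})',\qquad w_{ig}=1.$$

**Theorem 1 (Equivalence of the Wald and 2SLS estimators)** *Suppose that Assumption 1 holds and that*

$$\sum_{00}1>0,\qquad \sum_{10}D_{ig}>0,\qquad \sum_{11}D_{ig}D_{jg}>0.\tag{3}$$

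*Then the three regressions are well defined, and*

$$\hat{\boldsymbol\delta}=(\hat\beta_0,\hat\beta_1)',\qquad \hat{\boldsymbol\lambda}=(\hat\beta_0,\hat\beta_2)'.$$

*Moreover, $\hat{\mathbf V}_{\mathsf{cr}}(\hat{\boldsymbol\delta})$ is the submatrix of $\hat{\mathbf V}_{\mathsf{cr}}(\hat{\boldsymbol\beta})$ in rows and columns $1,2$, and $\hat{\mathbf V}_{\mathsf{cr}}(\hat{\boldsymbol\lambda})$ is its submatrix in rows and columns $1,3$.*

This contains Theorem 1 of Vazquez-Bare (2023). The conditions in (3) are three of his five positivity conditions, and they imply the other two, which say that cells $10$ and $11$ are nonempty. His variance identities are the diagonal entries of the matrix identities above. His exclusion, independence, monotonicity and sampling assumptions are not needed.

To see why the theorem holds, note that saturated instruments force the residuals to sum to zero in each cell. Cell $00$ then determines the intercept, cell $10$ the direct coefficient, and cell $01$ the spillover coefficient. Cell $11$ serves only to fit the interaction. This is so whatever variable is on the left-hand side. Comparing (1) with (2) shows that $\mathbf M^{-1}\mathbf s_g$ is itself a vector of regression coefficients, so the same reasoning covers the variances.

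**Remark 1 (Parameterization)** The original proof works with coefficients $(\hat\alpha_0,\hat\alpha_1)$ such that $\hat\delta_1=\hat\alpha_1-\hat\alpha_0$. Recovering the variance of $\hat\delta_1$ therefore also requires the covariance of $\hat\alpha_0$ and $\hat\alpha_1$, a term omitted from the formula displayed in the arXiv version. The theorem is unaffected. The issue does not arise here because the regressors are never transformed.

**Remark 2 (Finite-sample corrections)** As in the original theorem, (2) has no degrees-of-freedom factor. Factors that depend on the number of observations, clusters or regressors can differ across the three regressions.

### 3.1 Causal Interpretation

The same four cell equations, with expectations in place of sums, explain what the coefficients estimate. Let $Y_{ig}(d,d')$ and $D_{ig}(z,z')$ denote potential outcomes and treatments, with the unit's own argument first.

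**Assumption 2 (Exclusion and independence)** *$Y_{ig}=Y_{ig}(D_{ig},D_{jg})$ and $D_{ig}=D_{ig}(Z_{ig},Z_{jg})$. Potential outcomes are integrable, and the potential outcomes and treatments of the two units are jointly independent of $(Z_{ig},Z_{jg})$.*

Write $C_{ig}=\{D_{ig}(1,0)=1\}$. Under the monotonicity and one-sided noncompliance assumptions of Vazquez-Bare (2023), this is the event that unit $i$ is a complier. The next result recovers the estimands in his Corollary 1 and Lemma 2. It is not used in proving Theorem 1.

**Proposition 1 (Local direct and spillover effects)** *Let Assumptions 1 and 2 hold, and fix $i$. Suppose that $(1-Z_{ig})(1-Z_{jg})$, $D_{ig}(1-Z_{jg})$, $D_{jg}(1-Z_{ig})$ and $D_{ig}D_{jg}$ have positive expectations. With $\mathbf x_{ig}$ and $\mathbf q_{ig}$ as in Definition 3, the system $\mathbb E[\mathbf q_{ig}(Y_{ig}-\mathbf x_{ig}'\boldsymbol\beta)]=\mathbf 0$ has a unique solution, and*

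$$\begin{aligned}
\beta_0&=\mathbb E[Y_{ig}(0,0)],\\
\beta_1&=\mathbb E[Y_{ig}(1,0)-Y_{ig}(0,0)\mid C_{ig}],\\
\beta_2&=\mathbb E[Y_{ig}(0,1)-Y_{ig}(0,0)\mid C_{jg}].
\end{aligned}$$

## 4 Generalizations and Extensions

### 4.1 Necessity of One-sided Noncompliance

Theorem 1 places no restriction on the outcomes. For a conclusion of that kind, Assumption 1 cannot be weakened.

**Proposition 2 (Converse)** *Fix treatments and assignments for which the regressions in Definitions 1 and 3 are well defined. If $\hat{\boldsymbol\delta}=(\hat\beta_0,\hat\beta_1)'$ for all values of the outcomes, then Assumption 1 holds.*

### 4.2 General Designs

Now let groups have arbitrary sizes. Attach to each unit $K$ binary assignments $Z^k_{ig}$ and $K$ binary treatments $D^k_{ig}\le Z^k_{ig}$. For $A\subseteq\{1,\dots,K\}$, put $Z^A_{ig}=\prod_{k\in A}Z^k_{ig}$ and $D^A_{ig}=\prod_{k\in A}D^k_{ig}$, with empty products equal to one. Cell $A$ consists of the units with $\{k:Z^k_{ig}=1\}=A$.

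Let $\mathcal A$ be the family of sets whose cells are nonempty. For $\mathcal B\subseteq\mathcal A$, *regression $\mathcal B$* has regressors $(D^A_{ig})_{A\in\mathcal B}$ and instruments $(Z^A_{ig})_{A\in\mathcal B}$, and uses the units in the cells of $\mathcal B$.

**Proposition 3 (Equivalence in general designs)** *Suppose that each cell $A\in\mathcal A$ contains a unit with $D^A_{ig}=1$. Let $\mathcal B\subseteq\mathcal A$ be a nonempty family such that $A\in\mathcal A$ and $A\subseteq B\in\mathcal B$ imply $A\in\mathcal B$. Then regressions $\mathcal A$ and $\mathcal B$ are well defined. The coefficient vector and cluster-robust variance matrix of regression $\mathcal B$ are the subvector and submatrix, indexed by $\mathcal B$, of those of regression $\mathcal A$.*

With $K=2$ and $\mathcal A=\{\emptyset,\{1\},\{2\}\}$, this covers experiments that never assign both members of a pair, as in Remark 4 and the application of Vazquez-Bare (2023). Larger groups are covered by letting $k$ run over a unit and its labelled peers. Several treatment levels are covered by letting $k$ run over combinations of a member and a nonzero level, provided each member receives either the assigned level or no treatment. These are numerical identities, and a causal reading of the coefficients requires further assumptions.

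## 5 Conclusion

Under one-sided noncompliance, each conditional Wald regression solves a subsystem of the saturated normal equations. Because this holds for every outcome variable, it holds for each group's residuals, and the cluster-robust variances agree along with the coefficients. The proof needs no closed forms, so it applies equally to designs with many cells.

## Appendix A: Proof of the Main Result

### A.1 Proof of Theorem 1

*Coefficients.* Replace the outcome by an arbitrary real array $v=(v_{ig})$. The instruments $1,Z_{ig},Z_{jg},Z_{ig}Z_{jg}$ have the same span as the four cell indicators. By Assumption 1, the saturated normal equations are therefore equivalent to

$$\sum_{00}(v_{ig}-b_0)=0,\tag{4}$$
$$\sum_{10}(v_{ig}-b_0-b_1D_{ig})=0,\tag{5}$$
$$\sum_{01}(v_{ig}-b_0-b_2D_{jg})=0,\tag{6}$$
$$\sum_{11}(v_{ig}-b_0-b_1D_{ig}-b_2D_{jg}-b_3D_{ig}D_{jg})=0.\tag{7}$$

Likewise, on its own subsample, each Wald regression has instruments with the same span as the indicators of its two cells. The direct Wald normal equations are thus equivalent to (4) and (5), and the indirect ones to (4) and (6).

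Each of (4)–(7) introduces one new unknown. Its coefficient is nonzero by (3), where for (6) exchanging $i$ and $j$ gives $\sum_{01}D_{jg}=\sum_{10}D_{ig}$. Hence the three systems have unique solutions $\hat{\boldsymbol\beta}(v)$, $\hat{\boldsymbol\delta}(v)$ and $\hat{\boldsymbol\lambda}(v)$, and

$$\hat{\boldsymbol\delta}(v)=\big(\hat\beta_0(v),\hat\beta_1(v)\big)',\qquad 
\hat{\boldsymbol\lambda}(v)=\big(\hat\beta_0(v),\hat\beta_2(v)\big)'\qquad\text{for every }v.\tag{8}$$

Taking $v=Y$ proves the coefficient identities.

*Variances.* Let $e^g$ be the array that equals the residuals of the saturated regression of $Y$ in group $g$, and zero in all other groups. On its own subsample, each Wald regression of $Y$ has the same residuals as the saturated one, because the shared coefficients agree and the omitted regressors vanish there by Assumption 1. In all three regressions, (1) and (2) therefore give $\mathbf M^{-1}\mathbf s_g=\hat{\boldsymbol\theta}(e^g)$, so that

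$$\hat{\mathbf V}_{\mathsf{cr}}(\hat{\boldsymbol\theta})=\sum_g\hat{\boldsymbol\theta}(e^g)\,\hat{\boldsymbol\theta}(e^g)',\qquad \hat{\boldsymbol\theta}\in\{\hat{\boldsymbol\beta},\hat{\boldsymbol\delta},\hat{\boldsymbol\lambda}\}.$$

Taking $v=e^g$ in (8) proves the variance identities term by term. $\square$

## Appendix B: Proofs of Additional Results

### B.1 Proof of Proposition 1

The positivity conditions and Assumption 1 give every cell positive probability. The population system is thus equivalent to (4)–(7) with $v=Y$ and each sum replaced by the expectation conditional on the cell. It is triangular with nonzero diagonal, so its solution is unique.

In cell $00$, $Y_{ig}=Y_{ig}(0,0)$, and independence gives $\beta_0=\mathbb E[Y_{ig}(0,0)]$. In cell $10$, $D_{jg}=0$ and $D_{ig}=D_{ig}(1,0)$, so

$$Y_{ig}=Y_{ig}(0,0)+D_{ig}(1,0)\big(Y_{ig}(1,0)-Y_{ig}(0,0)\big).$$

By independence and the value of $\beta_0$, equation (5) becomes

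$$\mathbb E\big[D_{ig}(1,0)\big(Y_{ig}(1,0)-Y_{ig}(0,0)-\beta_1\big)\big]=0.$$

Dividing by $\mathbb P[C_{ig}]=\mathbb E[D_{ig}\mid Z_{ig}=1,Z_{jg}=0]>0$ gives $\beta_1$. In cell $01$, $D_{ig}=0$ and $D_{jg}=D_{jg}(1,0)$, so (6) becomes

$$\mathbb E\big[D_{jg}(1,0)\big(Y_{ig}(0,1)-Y_{ig}(0,0)-\beta_2\big)\big]=0.$$

Dividing by $\mathbb P[C_{jg}]>0$ gives $\beta_2$. $\square$

### B.2 Proof of Proposition 2

Take $Y_{ig}=D_{jg}$. The saturated regression fits exactly, with $\hat{\boldsymbol\beta}=(0,0,1,0)'$, so $\hat{\boldsymbol\delta}=\mathbf 0$ by hypothesis. The first normal equation of the direct Wald regression now reads $\sum_{g,i}(1-Z_{jg})D_{jg}=0$. All summands are nonnegative, so all vanish. Since every unit is the peer of some unit, Assumption 1 follows. $\square$

### B.3 Proof of Proposition 3

List the sets in order of increasing cardinality. On the subsample of regression $\mathcal B$, each instrument $Z^A_{ig}$ is the sum of the indicators of the cells $B\in\mathcal B$ with $B\supseteq A$. This relation is triangular with unit diagonal, so the instruments and the cell indicators have the same span.

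In cell $B$, $D^A_{ig}=0$ unless $A\subseteq B$. By the hypothesis on $\mathcal B$, the normal equations of regression $\mathcal B$ with outcome $v$ are therefore equivalent to

$$\sum_{\text{cell }B}\Big(v_{ig}-\sum_{A\in\mathcal A:\,A\subseteq B}b_AD^A_{ig}\Big)=0,\qquad B\in\mathcal B.$$

The same reasoning applies to regression $\mathcal A$, which has these equations for all $B\in\mathcal A$. Both systems are triangular, with diagonal entries $\sum_{\text{cell }B}D^B_{ig}>0$. Hence both have unique solutions, and the solutions agree in the coordinates $\mathcal B$ for every $v$.

The regressors indexed by $\mathcal A\setminus\mathcal B$ vanish on the subsample, so the two regressions of $Y$ have the same residuals there. Let $e^g$ equal the residuals of regression $\mathcal A$ in group $g$ and zero elsewhere. By (1) and (2), each variance estimator equals $\sum_g\hat{\boldsymbol\theta}(e^g)\hat{\boldsymbol\theta}(e^g)'$ for its own coefficient map $\hat{\boldsymbol\theta}$. The coefficient identity at $v=e^g$ gives the result. $\square$
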